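# The price of symmetry in robust linear optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear formulations of uncertainty sets that are invariant under permutations of the $n$ uncertain deviations, as the standard formulation of the $D$-norm is. Approximating the Euclidean ball within a factor $\alpha>1$ by such a formulation takes $\Theta(n\log(2+\log n/\log\alpha))$ inequalities. A constant factor thus costs $\Theta(n\log\log n)$, against $\Theta(n)$ without invariance. A sequence of symmetric norms has invariant formulations of linear size and bounded distortion exactly when its members are within a bounded factor of a maximum of boundedly many scaled $D$-norms. Finally, every symmetric norm can be approximated within a factor 3 with $O(n)$ inequalities, whereas invariant formulations need $\Theta(n\log n)$ in the worst case.

*Keywords:* Robust optimization; Linear programming; Symmetric norms; Extended formulations; Constraint violation

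## 1. Introduction

Consider a linear constraint $\tilde a'x\le b$ with $n$ uncertain coefficients. Robust optimization imposes it for every $\tilde a=\check a+\Delta M^{-1}z$, where $\check a$ is the nominal vector, $M$ is invertible, and the deviation $z$ ranges over the unit ball of a norm. Bertsimas, Pachamanova and Sim [4] write the resulting *robust counterpart* as

$$\check a'x+\Delta\|M'^{-1}x\|^*\le b. \tag{1}$$

The Euclidean norm makes (1) a second-order cone constraint. The $D$-norm $|||z|||_p$, which for integer $p$ is the sum of the $p$ largest of the $|z_i|$, leads to the linear model of Bertsimas and Sim [5]. Indeed, $|||z|||_p\le u$ if and only if the system

$$pt_0+\sum_{i=1}^n t_i\le u,\qquad t_0+t_i\ge\pm z_i\quad(1\le i\le n),\qquad t\ge0 \tag{2}$$

is feasible. This system has only $3n+2$ inequalities, and relabeling the deviations leaves it unchanged. It is, however, far from Euclidean: for the best choice of $p$, the two norms differ by a factor of order $n^{1/4}$ [4, Proposition 3]. Gotoh and Uryasev [11] carry out similar comparisons for other one-parameter families of polyhedral norms.

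Ben-Tal and Nemirovski [3] approximate the Euclidean ball within $1+\epsilon$, for $\epsilon\le 1/2$, using $O(n\log(1/\epsilon))$ inequalities, and they show that this order is optimal. Their construction pairs the coordinates along a binary tree, so it depends on how they are labeled. For general symmetric norms, approximation is usually based on logarithmically many $D$-norms [1,8]. Representing these by (2), or by the sorting networks of Goemans [10], takes order $n\log n$ inequalities. We know of no smaller general construction.

The study of symmetric formulations began with Yannakakis [19]. Kaibel, Pashkovich and Theis [14] proved that symmetry can increase the size of a formulation. Pashkovich [15] obtained a quadratic lower bound for exact symmetric formulations of the permutahedron; see also [6]. Pokutta [16] treats exact and approximate symmetric formulations of the spanning tree polytope. Barvinok and Veomett [2] consider approximate formulations of the cross-polytope under a different requirement, central symmetry. These results do not address permutation-symmetric approximations of the Euclidean ball.

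In this paper, we ask whether the poor proximity of the $D$-norm is forced by the symmetry of its formulation, and how many inequalities it takes to do better. The answers are as follows.

- With fewer than $4n$ inequalities, no symmetric formulation improves on the factor $n^{1/4}$ by more than a constant. In general, a factor $\alpha$ requires $\Theta(n\log(2+\log n/\log\alpha))$ inequalities. In particular, no symmetric formulation can match the linear size achieved in [3].
- Up to bounded factors, maxima of boundedly many scaled $D$-norms are the only symmetric norms with symmetric formulations of linear size.
- If the formulation need not be symmetric, $O(n)$ inequalities approximate any symmetric norm within a factor 3. For symmetric formulations the worst case is $\Theta(n\log n)$, for every fixed factor $\alpha\ge3$.

Section 2 derives a normal form for small symmetric formulations. Section 3 uses it to characterize the $D$-norm and to settle the Euclidean case. Section 4 treats general symmetric norms, and Section 5 interprets the results in terms of constraint violation.

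**Notation.** A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Its unit ball is $B$, and $\varphi(p)$ is the norm of a vector with $p$ ones and $n-p$ zeros. Recall that $\varphi(p)$ is nondecreasing and $\varphi(p)/p$ is nonincreasing. We put $\beta_k=\binom{k}{\lfloor k/2\rfloor}$. We assume $n\ge10$ throughout, and implied constants are absolute unless a parameter is said to be fixed.

## 2. Symmetric formulations of uncertainty sets

In this section, we define the formulations under study and determine their structure when they have fewer than $\binom n2$ inequalities.

**Definition 1.** A *formulation* of a polytope $P\subset\mathbb R^n$ is a system of linear equations and inequalities, in $z\in\mathbb R^n$ and auxiliary variables, whose solution set $Q$ projects onto $P$. Its *size* is the number of inequalities. It is *symmetric* if, for every permutation $\pi$, some affine bijection of $Q$ onto itself acts on $z$ as $\pi$. It has *distortion* $\alpha$ for a norm if, after rescaling $P$,

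$$B\subseteq P\subseteq\alpha B. \tag{3}$$

Any system that is invariant under relabeling of its variables, such as (2), is symmetric in this sense. Part (a) of the next lemma is a standard reduction [14,15]. Part (b) shows that it makes no difference whether we count the inequalities of the uncertainty set or those of the robust counterpart.

**Lemma 1.** *Let $P$ contain the origin in its interior and have a symmetric formulation of size $N$.*

(a) *There are an $S_n$-set $\Omega$ with $|\Omega|\le N$, an invariant affine subspace $L\subseteq\mathbb R^\Omega$ containing the vector of ones, and an equivariant affine map $z:L\to\mathbb R^n$, such that $L\cap\mathbb R^\Omega_+$ is bounded and has image $P$.*

(b) *The polar of $P$ has a symmetric formulation of size at most $N$.*

**Proof.** (a) The recession cone $C$ of $Q$ projects to $\{0\}$. Within the affine hull of $Q$, the set $Q-C$ is described by those inequalities whose slack is constant along $C$. Its quotient by the subspace $C-C$ is bounded, inherits the symmetries and projects onto $P$. We may thus assume that $Q$ is a polytope.

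Let $\Gamma$ be the finite group of affine bijections of $Q$ that act on $z$ by a permutation, and let $H$ be the kernel of $\Gamma\to S_n$. Normalize the slack of each facet to equal 1 at the centroid of $Q$. Then $\Gamma$ permutes these slacks. By averaging, the $H$-fixed points of $Q$ still project onto $P$, and at such points the slacks in one $H$-orbit coincide. Let $\Omega$ be the set of these orbits, on which $\Gamma/H=S_n$ acts. Embedding the $H$-fixed points of the affine hull of $Q$ by their slacks gives $L$.

(b) By boundedness, there is $y>0$ for which $y's$ is a positive constant on $L$. Linear programming duality therefore shows that $\max_{z\in P}z'x\le1$ if and only if some $y\in\mathbb R_+^\Omega$ satisfies $1-x'z(s)=y's$ for all $s\in L$. This is a symmetric system of linear equations and $|\Omega|$ sign constraints. $\square$

**Proposition 1.** *In Lemma 1, suppose that $N<\binom n2$, and let $k=\lfloor N/n\rfloor$. Then $k\ge1$, and there are a subspace $W\subseteq\mathbb R^k$, a vector $c\in\mathbb R^k$ and a polytope $G\subset\mathbb R\times\mathbb R_+^k$ with the following property. A vector $z$ lies in $P$ if and only if there are $(\mu,h)\in G$ and $w_1,\dots,w_n\in W$ with*

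$$z_i=\mu+c'w_i,\qquad w_i\ge-h\quad(1\le i\le n),\qquad \sum_{i=1}^nw_i=0. \tag{4}$$

**Proof.** For $n\ge10$, a subgroup of the alternating group $A_n$ of index less than $\binom n2$ is $A_n$ itself or the stabilizer of a point [9, Theorem 5.2A]. Hence, as in [15], $\Omega$ splits under $A_n$ into fixed points and $k_0\le k$ copies of $\{1,\dots,n\}$. Write a point of $\mathbb R^\Omega$ as $(h+w_1,\dots,h+w_n,g)$, where $h,w_i\in\mathbb R^{k_0}$, $\sum_iw_i=0$, and $g$ collects the fixed coordinates.

This decomposes $\mathbb R^\Omega$ into the space $F$ of fixed vectors $(h,g)$ and the space $V\otimes\mathbb R^{k_0}$, where $V=\{v\in\mathbb R^n:\sum_iv_i=0\}$. The representation of $A_n$ on $V$ is nontrivial and absolutely irreducible. Since $L$ is invariant and meets $F$, Schur's lemma gives

$$L=(L\cap F)+V\otimes W$$

for some subspace $W$. It also shows that the linear part of $z$ on $V\otimes W$ is $(w_i)_i\mapsto(c'w_i)_i$ for some $c$. On $L\cap F$, all coordinates of $z$ equal one affine function $\mu(h,g)$.

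The sign constraints read $g\ge0$ and $w_i\ge-h$, and they imply $h\ge0$. We take for $G$ the image of $L\cap F\cap\mathbb R^\Omega_+$ under $(h,g)\mapsto(\mu(h,g),h)$. Since $P$ is full-dimensional, $k_0\ge1$. Appending $k-k_0$ zero coordinates completes the proof. $\square$

## 3. The $D$-norm and symmetric formulations

In this section, we show that every small symmetric formulation is close to a combination of few $D$-norms. The first step replaces the formulation by a parametric linear program in $k$ variables. For $1\le p\le n-1$, put $\lambda_p=(n-p)/p$. Let $v^p$ be the vector whose first $p$ entries are $1$ and whose other entries are $-1/\lambda_p$.

**Lemma 2.** *Suppose that $P$ satisfies (3) and has the form (4). There is a function $\tau=\min_{j\le m}\ell_j$ on $(0,\infty)$, with $m\le\beta_k$, $\ell_j(\lambda)=a_j\lambda+b_j$ and $a_j,b_j\ge0$, such that*

$$\frac1k\le\tau(\lambda_p)\,\|v^p\|\le\alpha,\qquad p=1,\dots,n-1. \tag{5}$$

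**Proof.** In (4), $\mu$ is the mean of the $z_i$. The polytope $G_0=\{h:(0,h)\in G\}$ is therefore nonempty, because $0\in P$. For each of the $k$ coordinates, choose a point of $G_0$ maximizing it, and let $\bar h\in G_0$ be the average of these points. Then $h\le k\bar h$ for all $h\in G_0$.

We claim that $tv^p\in P$ if and only if there are $h\in G_0$ and $w\in W$ with

$$c'w=t,\qquad -h\le w\le\lambda_ph.$$

Given a solution of (4) for $tv^p$, take for $w$ the average of $w_1,\dots,w_p$; the remaining $w_i$ then average to $-w/\lambda_p$. Conversely, put $w_i=w$ for $i\le p$ and $w_i=-w/\lambda_p$ for $i>p$. This proves the claim.

Define

$$\tau(\lambda)=\max\{c'w: w\in W,\ -\bar h\le w\le\lambda\bar h\}.$$

Then $\tau(\lambda_p)v^p\in P\subseteq\alpha B$, which is the upper bound in (5). For the lower bound, apply the claim to $v^p/\|v^p\|\in P$ and divide the resulting $w$ by $k$.

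By linear programming duality,

$$\tau(\lambda)=\min_{y\in c+W^\perp}\ \sum_{l=1}^k\bar h_l\,(\lambda y_l^++y_l^-), \tag{6}$$

where $y_l^\pm=\max\{\pm y_l,0\}$. Let $r=\dim W^\perp$. The intersection of $c+W^\perp$ with an orthant contains no line, and the objective is linear and nonnegative on it. So the minimum is attained at a vertex of one of these intersections. Such a vertex is the unique point of $c+W^\perp$ at which some $r$ given coordinates vanish. There are at most $\binom kr\le\beta_k$ vertices, and each contributes one function $\ell_j$. $\square$

Each affine piece of $\tau$ turns out to correspond to one $D$-norm.

**Theorem 1.** *Suppose that a symmetric norm has a symmetric formulation of distortion $\alpha$ and size $N<\binom n2$, and let $k=\lfloor N/n\rfloor$. Then there are $m\le\beta_k$ integers $p_j$ and weights $\gamma_j>0$ such that, for all $z$,*

$$\max_{j\le m}\gamma_j|||z|||_{p_j}\le\|z\|\le48k\alpha\sum_{j=1}^m\gamma_j|||z|||_{p_j}. \tag{7}$$

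**Proof.** For $p\le n/2$ we have $\varphi(n-p)\le\lambda_p\varphi(p)$, so $\varphi(p)\le\|v^p\|\le2\varphi(p)$. By (5),

$$\frac1{2k\varphi(p)}\le\tau(\lambda_p)\le\frac\alpha{\varphi(p)}.$$

Put $e_j(p)=\max\{a_jn/p,\,b_j\}$. For $p\le n/2$ we have $e_j(p)/2\le\ell_j(\lambda_p)\le2e_j(p)$. Let $p_j$ be the largest integer in $[1,n/2]$ with $a_jn/p_j\ge b_j$, or $p_j=1$ if there is none. Set $\gamma_j=\varphi(p_j)/p_j$.

If $p<p_j$, then $e_j(p_j)=(p/p_j)e_j(p)$. If $p_j<p\le n/2$, then $e_j(p_j)\le2b_j=2e_j(p)$. Hence, for all $p\le n/2$,

$$e_j(p_j)\le2\min\{1,p/p_j\}\,e_j(p).$$

Choosing $j$ with $\tau(\lambda_p)=\ell_j(\lambda_p)$, we get

$$\varphi(p)\le\frac{2\alpha}{e_j(p)}\le\frac{8\alpha\min\{1,p/p_j\}}{\ell_j(\lambda_{p_j})}\le16k\alpha\,\gamma_j\min\{p,p_j\}.$$

Since $\varphi(n)\le3\varphi(\lfloor n/2\rfloor)$, it follows that $\varphi(p)\le48k\alpha\sum_j\gamma_j\min\{p,p_j\}$ for every $p\le n$.

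We may assume that $z_1\ge\dots\ge z_n\ge0$, and we put $z_{n+1}=0$. Then

$$\|z\|\le\sum_p(z_p-z_{p+1})\varphi(p),\qquad |||z|||_q=\sum_p(z_p-z_{p+1})\min\{p,q\},$$

which gives the upper bound in (7). Averaging the first $p_j$ entries of $z$ and setting the others to zero does not increase the norm. This gives the lower bound. $\square$

Conversely, $m$ copies of (2) are a symmetric formulation of a maximum of $m$ scaled $D$-norms. We obtain the following characterization.

**Corollary 1.** *A sequence of symmetric norms on $\mathbb R^n$, $n\to\infty$, has symmetric formulations of size $O(n)$ and bounded distortion if and only if its members are within a bounded factor of a maximum of boundedly many scaled $D$-norms.*

### 3.1. Comparison with the Euclidean norm

The $D$-norm with $p=\sqrt n$ has distortion $n^{1/4}$ for the Euclidean norm [4]. We now bound the distortion of every small symmetric formulation from below.

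**Proposition 2.** *Consider a symmetric formulation of size $N<\binom n2$ and distortion $\alpha$ for the Euclidean norm, and let $k=\lfloor N/n\rfloor$. Then*

$$\alpha\ge\frac{1}{4k}(n-1)^{1/(2\beta_k)}. \tag{8}$$

*If $N<4n$, then $\alpha\ge(n-1)^{1/4}/24$.*

**Proof.** We have $\|v^p\|_2=\sqrt{n/\lambda_p}$. By (5), the function $f(\lambda)=\tau(\lambda)\sqrt{n/\lambda}$ lies in $[1/k,\alpha]$ at every $\lambda_p$. Since $\lambda_p/\lambda_{p+1}\le4$, every point of $I=[1/(n-1),\,n-1]$ is within a factor 2 of some $\lambda_p$. Since $\tau(\lambda)$ is nondecreasing and $\tau(\lambda)/\lambda$ is nonincreasing, such a change in $\lambda$ alters $f$ by a factor of at most $\sqrt2$. Thus any two values of $f$ on $I$ have ratio at most $K=2k\alpha$.

Suppose that $\tau=\ell_j$ on $[\lambda,R\lambda]\subseteq I$. Then

$$f(\lambda)+f(R\lambda)=(R^{1/4}+R^{-1/4})\,f(\sqrt R\,\lambda),$$

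so $R\le(2K)^4$. If $a_jb_j=0$, then $f$ changes by the factor $\sqrt R$ across the interval, so $R\le K^2$. Let $T$ be the total number of nonzero coefficients $a_j,b_j$. Each $\ell_j$ is minimal on an interval, and these intervals cover $I$. Therefore

$$(n-1)^2\le(2K)^{2T}. \tag{9}$$

Since $T\le2\beta_k$, this proves (8). It also proves the last assertion when $k\le2$.

For $k=3$ we examine the vertices in (6). If $r\in\{0,3\}$, there is one vertex. If $r=2$, each vertex has at most one nonzero entry. So $T\le4$, unless $r=1$ and there are three distinct vertices $y^1,y^2,y^3$, where $y^l$ is the only point of the line $c+W^\perp$ whose $l$th coordinate vanishes. Number the coordinates so that $y^2=\theta y^1+(1-\theta)y^3$ with $1/2\le\theta<1$. Then, for some nonzero $\xi,\eta,\zeta$,

$$y^1=(0,\eta,\zeta),\qquad y^2=((1-\theta)\xi,\,0,\,\theta\zeta),\qquad y^3=\Bigl(\xi,\,-\tfrac{\theta}{1-\theta}\eta,\,0\Bigr).$$

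If $\xi\eta<0$, then $y^3$ and one of $y^1,y^2$ have no two entries of opposite signs. Each of these two vertices contributes at most one coefficient, so again $T\le4$.

If $\xi\eta>0$, then $\ell_1=A\psi+\chi$ and $\ell_2=A'\psi+\theta\chi$, where $A,A'\ge0$, $\chi\ge0$, and $\psi$ is the same function, $1$ or $\lambda$, in both. Hence either $\ell_2\le\ell_1$ everywhere or $\ell_1\le2\ell_2$ everywhere. Deleting $\ell_1$ in the first case, or $\ell_2$ in the second, at most doubles $K$ and leaves $T\le4$.

In all cases, (9) gives $24\alpha\ge(n-1)^{1/4}$. $\square$

We next construct matching formulations. We start from the separable description $z_i^2\le t_i$, $\sum_it_i\le1$ of the ball, studied by Vielma et al. [18], and replace the parabola by geometrically spaced tangents. These are generated by repeated folding, as in [3] and the reflection relations of [13]. Here the folds preserve the product $uv$ rather than the sum $u^2+v^2$.

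**Proposition 3.** *For every integer $r\ge0$ and every $0<\delta\le1$, the Euclidean norm has a symmetric formulation of size $(2r+3)n+1$ and distortion*

$$\Bigl(1+\frac\delta8\Bigr)\Bigl(\frac n\delta\Bigr)^{1/2^{r+2}}.$$

**Proof.** Put $\eta=\sqrt{\delta/n}$, $\nu=\sqrt\eta$, $\theta=(n/\delta)^{1/2^{r+2}}$ and $\theta_l=\theta^{2^{l-1}}$. The formulation consists of $\sum_it_i\le1$ and, for each $i$,

$$\begin{aligned}
&t_i\ge0,\qquad u_{ir}=t_i/\nu,\qquad v_{ir}=\nu,\qquad \pm2z_i\le u_{i0}+v_{i0},\\
&u_{i,l-1}\le\theta_lu_{il},\qquad u_{i,l-1}\le\theta_lv_{il},\qquad l=1,\dots,r,\\
&u_{i,l-1}/\theta_l+\theta_lv_{i,l-1}=u_{il}+v_{il},\qquad l=1,\dots,r.
\end{aligned} \tag{10}$$

It is symmetric and has the stated size. Let $J_l=\{1-2^l,\,3-2^l,\dots,2^l-1\}$ and

$$g_l(u,v)=\min_{j\in J_l}(\theta^ju+\theta^{-j}v).$$

This function is concave and symmetric in its arguments. If $l\ge1$ and $u\le v$, the minimum is attained at a positive $j$. The positive elements of $J_l$ form the set $2^{l-1}+J_{l-1}$, so in that case $g_l(u,v)=g_{l-1}(\theta_lu,v/\theta_l)$.

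Put $(u,v)=(u_{i,l-1}/\theta_l,\ \theta_lv_{i,l-1})$. The constraints of stage $l$ say that $u\le v$ and that $(u_{il},v_{il})$ lies on the segment joining $(u,v)$ to $(v,u)$. They therefore imply

$$g_l(u_{il},v_{il})\ge g_l(u,v)=g_{l-1}(u_{i,l-1},v_{i,l-1}),$$

and the feasible choice $u=\min\{u_{il},v_{il}\}$ gives equality. Since $g_0(u,v)=u+v$, eliminating the $u$ and $v$ variables from (10) leaves exactly $t_i\ge0$ and

$$2|z_i|\le t_i/a+a\qquad\text{for all }a\in\{\nu\theta^{-j}:j\in J_r\}. \tag{11}$$

The choice $t_i=z_i^2$ shows that the projection $P$ contains the unit ball. For the other inclusion, note that the numbers $a$ in (11) form a geometric progression with ratio $\theta^2$, running from $\eta\theta$ to $1/\theta$. Let $z\in P$ and $\|x\|_2=1$. If $|x_i|\ge\eta$, some $a$ is within a factor $\theta$ of $|x_i|$, and (11) gives $2|z_ix_i|\le\theta(t_i+x_i^2)$. If $|x_i|<\eta$, we take $a=\eta\theta$ and get

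$$2|z_ix_i|\le\theta(t_i+\eta|x_i|)\le\theta(t_i+x_i^2+\eta^2/4).$$

Summing over $i$ yields $z'x\le\theta(1+\delta/8)$. $\square$

Each additional $2n$ inequalities thus halve the exponent of $n$. For $n=10^6$, the $D$-norm with $p=\sqrt n$ has distortion about $31.6$, while (10) with $r=4$ and $\delta=1$ achieves $1.4$ with $11n+1$ inequalities.

**Theorem 2.** *Let $\sigma(n,\alpha)$ be the least size of a symmetric formulation of distortion $\alpha$ for the Euclidean norm. Uniformly for $n\ge10$ and $\alpha>1$,*

$$\sigma(n,\alpha)=\Theta\left(n\log\Bigl(2+\frac{\log n}{\log\alpha}\Bigr)\right).$$

*For fixed $\alpha>1$ and $n\to\infty$,*

$$(1-o(1))\,n\log_2\log n\le\sigma(n,\alpha)\le(2+o(1))\,n\log_2\log n.$$

**Proof.** Put $\Lambda=\ln n/\ln\alpha$. In Proposition 3, take $\delta=\min\{1,\ln\alpha\}$ and the least $r\ge0$ with $2^{r+1}\ge\ln(n/\delta)/\ln\alpha$. Both factors in the distortion are then at most $\sqrt\alpha$. Since $\ln(n/\delta)/\ln\alpha\le\Lambda+\Lambda^2$, we have $r=O(\log(2+\Lambda))$. For fixed $\alpha$, we have $r=\log_2\log n+O(1)$. This proves the upper bounds.

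For the lower bounds, consider a symmetric formulation of size $N$; by Lemma 1, $N\ge n$. Suppose first that $\alpha\ge2$. If $N\ge\binom n2$, both bounds are immediate. Otherwise (8) and $\beta_k=O(2^k/\sqrt k)$ give

$$\ln(n-1)\le2\beta_k(3+\log_2k)\ln\alpha=O(2^k)\ln\alpha.$$

Hence $N\ge n(\log_2\Lambda-O(1))$, as required.

If $\alpha<2$, the formulation also has distortion 2, so $N\ge n(\log_2\log n-O(1))$. We combine this with the covering argument of [3]. The polytope $P$ has at most $2^N$ vertices $v$, and by (3) the caps $\{x:v'x\ge1\}$ cover the unit sphere. Each cap has relative measure at most

$$(1-\alpha^{-2})^{(n-1)/2}\le(2\ln\alpha)^{(n-1)/2}.$$

Thus $N\ge\frac{n-1}{2}\log_2\frac{1}{2\ln\alpha}$. Together with $N\ge n$, these two estimates give $N=\Omega(n\log(2+\Lambda))$. $\square$

We do not know the exact constant in front of $n\log_2\log n$.

## 4. General symmetric norms

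In this section, we determine the worst-case size over all symmetric norms, with and without symmetry of the formulation. The main step is a single system of linear size that approximates all $D$-norms at once. It passes the vector through a sequence of expanders, each of which halves the dimension, a scheme borrowed from Spielman's codes [17]. We use maxima where the codes use parity checks. The required graphs exist by a standard probabilistic argument (see [12]).

**Lemma 3.** *For integers $m\ge1$ and $d\ge3$, there is a bipartite graph with $2m$ left vertices, each of degree at most $d$, and $m$ right vertices, in which every set of $s\le m/(32d^4)$ left vertices has at least $(d-2)s$ neighbors.*

**Proof.** Let each left vertex choose $d$ neighbors independently and uniformly. A set of size $s$ can fail only if at least $2s$ of its $ds$ choices repeat an earlier one. The probability that some set of size $s$ fails is therefore at most

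$$\binom{2m}{s}\binom{ds}{2s}\Bigl(\frac{ds}m\Bigr)^{2s}\le\Bigl(\frac{e^3d^4s}{2m}\Bigr)^s<3^{-s}.$$

These bounds sum to less than 1. $\square$

**Theorem 3.** *For $0<\epsilon\le1/2$, there is a linear system of size $O(n\epsilon^{-1}\log(1/\epsilon))$, in $z$, $u_1,\dots,u_n$ and auxiliary variables, with the following properties.*

(a) *Every solution satisfies $u_p\ge(1-\epsilon)|||z|||_p$ for all $p=1,\dots,n$.*

(b) *Every $z$ extends to a solution with $u_p\le|||z|||_p$ for all $p=1,\dots,n$.*

**Proof.** By padding with zeros, we may assume that $n$ is a power of 2. Put

$$n_l=n/2^l,\qquad d_l=\lceil8/\epsilon\rceil\,l^2,\qquad E_l=d_1\cdots d_l,\qquad E_0=1.$$

For $1\le l\le\log_2n$, join a layer of $n_{l-1}$ vertices to a layer of $n_l$ vertices by the graph of Lemma 3 with $d=d_l$. Let $z^0=|z|$. Let $z^l_j$ be the largest $z_i^{l-1}$ over the left neighbors $i$ of $j$, or zero if there are none.

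For $t\ge0$, the set $\{j:z^l_j>t\}$ is the neighborhood of $\{i:z^{l-1}_i>t\}$. If $q\le n_l/(32d_l^4)$ is a positive integer, a set $S$ with neighborhood $S'$ satisfies

$$(d_l-2)\min\{q,|S|\}\le\min\{d_lq,|S'|\}\le d_l\min\{q,|S|\}.$$

Here the first inequality follows by applying Lemma 3 to a subset of $S$ of size $\min\{q,|S|\}$. Since $|||y|||_q=\int_0^\infty\min\{q,\#\{i:|y_i|>t\}\}\,dt$, integration gives

$$(d_l-2)\,|||z^{l-1}|||_q\le|||z^l|||_{d_lq}\le d_l\,|||z^{l-1}|||_q. \tag{12}$$

For an integer $q\in[1,n]$, define its *level* as the first $l\ge0$ with $qE_l>n_l/(64d_{l+1}^4)$. The level $l$ is at most $\log_2n$ and satisfies $qE_l\le n_l$. By its minimality, (12) applies at each of the first $l$ steps, with parameters $qE_0,\dots,qE_{l-1}$. Since $\sum_j2/d_j\le\epsilon/2$, we obtain

$$(1-\epsilon/2)\,|||z|||_q\le E_l^{-1}|||z^l|||_{qE_l}\le|||z|||_q. \tag{13}$$

The system has variables $y^l\ge0$, with $y^0\ge\pm z$ and $y^l_j\ge y^{l-1}_i$ for every edge. Consider the grid of integers $q=\lceil(1+\epsilon/2)^j\rceil\le n$, $j\ge0$. For each grid point $q$, of level $l$, we impose $|||y^l|||_{qE_l}\le E_lu_q$ by means of (2). For every other $p$, we put $u_p=u_q$, where $q$ is the largest grid point below $p$. Then $p\le(1+\epsilon/2)q$, so

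$$|||z|||_q\le|||z|||_p\le(1+\epsilon/2)|||z|||_q.$$

Every solution has $y^l\ge z^l$, and $y^l=z^l$ is feasible. Properties (a) and (b) now follow from (13).

The grid points of level $l$ lie within a ratio $64d_{l+1}^4$ of each other, so there are $O(\epsilon^{-1}\log d_{l+1})$ of them. Each costs $O(n_l)$ inequalities. The total size is

$$\sum_{l\ge0}O\bigl(n2^{-l}(d_{l+1}+\epsilon^{-1}\log d_{l+1})\bigr)=O(n\epsilon^{-1}\log(1/\epsilon)).\qquad\square$$

In particular, for fixed $\epsilon$, every maximum of scaled $D$-norms and every positive combination of $D$-norms has a formulation of size $O(n)$ and distortion $1+\epsilon$. In contrast, an exact formulation of the permutahedron needs $\Omega(n\log n)$ inequalities [10].

**Theorem 4.** (a) *Every symmetric norm has a formulation of distortion 3 and size $O(n)$. It also has a symmetric formulation of distortion 3 and size $O(n\log n)$.*

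(b) *Every symmetric formulation of distortion $\alpha$ for the norm $\|z\|=\max_{1\le p\le n}|||z|||_p/\sqrt p$, with $p$ integer, has size at least*

$$\frac n{5\alpha^2}\ln\frac{n-1}{5\alpha^2}.$$

**Proof.** (a) As in [1,8], we reduce the norm to logarithmically many $D$-norms. Put $U(p)=|||z|||_p$, a nondecreasing concave function with $U(0)=0$. Summation by parts gives

$$\|z\|=\max_y\sum_{p=1}^n(y_p-y_{p+1})U(p), \tag{14}$$

where $y$ ranges over the nonnegative nonincreasing vectors of the dual unit ball, and $y_{n+1}=0$.

Let $q_1<\dots<q_m$ be the powers of 9 below $n$ together with $n$, so that $m\le\log_9n+2$. Let $\tilde U\le U$ interpolate $U$ linearly between these points. If $a\le p\le b$, where $a<b\le9a$ are consecutive points, then $U(a)\ge aU(p)/p$ and $U(b)\ge U(p)$. Hence

$$\tilde U(p)\ge\frac{ab/p+p-2a}{b-a}\,U(p)\ge\frac{2\sqrt a}{\sqrt a+\sqrt b}\,U(p)\ge\frac12U(p).$$

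For $\omega\in\mathbb R^m$, define $\Phi(\omega)$ by replacing $U$ in (14) with the linear interpolant of the values $|\omega_j|$ at the points $q_j$. Then $\Phi$ is a norm that is invariant under sign changes, and

$$\tfrac12\|z\|\le\Phi(U(q_1),\dots,U(q_m))\le\|z\|.$$

By the usual volume bound [2, Lemma 3.1], the dual unit ball of $\Phi$ has a $2/7$-net $Y$ with $|Y|\le8^m=O(n^{0.95})$. For $\omega\ge0$,

$$\tfrac57\Phi(\omega)\le\max_{\xi\in Y}\sum_j|\xi_j|\,\omega_j\le\Phi(\omega).$$

Take the system of Theorem 3 with $\epsilon=1/15$, and add the inequalities $\sum_j|\xi_j|u_{q_j}\le1$ for $\xi\in Y$. Every $z\in B$ is feasible, and every feasible $z$ satisfies

$$\|z\|\le2\cdot\tfrac75\cdot\tfrac{15}{14}=3.$$

The size is $O(n)$. If we instead impose $|||z|||_{q_j}\le u_{q_j}$ by $m$ copies of (2), the formulation is symmetric and has size $O(n\log n)$.

(b) The bound is trivial for sizes $N\ge\binom n2$, so we may apply Proposition 1. The vector $z_i=1/(2\sqrt i)$ lies in $B\subseteq P$. Choose $\mu,h,w_1,\dots,w_n$ for it as in (4). If $h_l=0$, then $w_{il}=0$ for all $i$. Define

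$$\rho_i=\max_{l:\,h_l>0}\frac{h_l+w_{il}}{nh_l}.$$

For each $l$, these fractions are nonnegative and sum to 1 over $i$. Hence $\sum_i\rho_i\le k$.

Suppose that $q\rho_i\le1$ for an integer $1\le q\le n-1$. Then $q(h+w_i)\le nh$, that is, $-qw_i/(n-q)\ge-h$. So (4) remains satisfied, with the same $\mu$ and $h$, if we place $w_i$ in $q$ positions and $-qw_i/(n-q)$ in the others. This produces a point of $P\subseteq\alpha B$ with $q$ entries equal to $z_i$. Therefore $z_i\sqrt q\le\alpha$, or $q\le4\alpha^2i$.

For $i\le(n-1)/(5\alpha^2)$, the integer $q=\lfloor5\alpha^2i\rfloor$ satisfies $4\alpha^2i<q\le n-1$. Consequently $\rho_i>1/q\ge1/(5\alpha^2i)$. Summing over these $i$ gives

$$\frac Nn\ge k\ge\frac1{5\alpha^2}\ln\frac{n-1}{5\alpha^2}.\qquad\square$$

Thus, for each fixed $\alpha\ge3$, the largest ratio between the optimal symmetric and unrestricted sizes, over all symmetric norms on $\mathbb R^n$, is $\Theta(\log n)$.

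## 5. Probabilistic guarantees

In this section, we return to the probabilistic model of [4]. The vector $\tilde a$ has mean $\check a$ and positive definite covariance matrix $\Sigma$, and its distribution is otherwise arbitrary. Fix $0<\varepsilon<1$ and put $\kappa=\sqrt{(1-\varepsilon)/\varepsilon}$. The one-sided Chebyshev inequality is sharp, and so $\Pr(\tilde a'x>b)\le\varepsilon$ holds for all such distributions if and only if

$$\check a'x+\kappa\|\Sigma^{1/2}x\|_2\le b; \tag{15}$$

see [7]. A polytope $P$ of standardized deviations gives the linear robust counterpart

$$\check a'x+\max_{z\in P}z'\Sigma^{1/2}x\le b. \tag{16}$$

We call $P$ *safe* if (16) implies (15) for all $x$ and $b$. Its *excess* is the largest ratio, over $x\ne0$, of the protection term in (16) to the one in (15).

**Corollary 2.** (a) *For $\alpha>1$, the least size of a symmetric formulation of a safe polytope with excess at most $\alpha$ is $\Theta(n\log(2+\log n/\log\alpha))$.*

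(b) *A safe polytope with a symmetric formulation of size less than $4n$ has excess at least $(n-1)^{1/4}/24$. A suitable multiple of the $D$-norm ball with $p=\sqrt n$ is safe and has excess at most $n^{1/4}$.*

**Proof.** Let $B_2$ be the Euclidean unit ball. Comparing support functions, $P$ is safe with excess at most $\alpha$ if and only if $\kappa B_2\subseteq P\subseteq\alpha\kappa B_2$. The claims follow from Theorem 2, Proposition 2 and [4, Proposition 3]. $\square$
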